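# A SHORT PROOF THAT THE ALIGNED SIMPLEX IS THE MOST ROBUST MULTI-MODAL EMBEDDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that, for $N \le d+1$ pairs of unit vectors in $\mathbb{R}^d$, the aligned regular simplex is the only maximizer of the average retrieval margin and the only minimizer of the CLIP loss. We record how far each pairwise margin falls short of its value at the simplex, and show that these shortfalls add up to a sum of squares. Each objective then needs one comparison with this sum, and all objectives share one uniqueness argument. This also identifies the minimizers of the Explicit Multi-Modal Uniformity and Alignment (EMMUA) loss. Finally, we show from translation invariance that gradient descent on EMMUA shrinks the modality gap, without any of the three conditions used previously.

## 1 INTRODUCTION

Multi-modal models such as CLIP (Radford et al., 2021) embed paired inputs on a common sphere and answer queries by nearest neighbor search. An answer survives a small perturbation of the query when the correct item is ahead of every other item by a large margin. In practice these margins are small, which has been linked to the *modality gap*, a separation between the two modalities (Liang et al., 2022; Chowers et al., 2026).

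Anonymous (2027), which we call the source paper, asks which embedding has the largest average margin. Its main theorem (Theorem 3.3 there) states that for $N \le d+1$ the two modalities should coincide and form a regular simplex, and that this configuration also optimizes the CLIP loss. Its proof bounds the margin through a sum over pairs, the Cauchy–Schwarz inequality and an estimate for each modality, and checks that the simplex meets the bound. Other maximizers are not ruled out, and the claim about CLIP is taken from earlier work.

In this paper we prove the whole statement, including uniqueness and the claim about CLIP, from one identity. The only outside fact we use is the strict concavity of the logarithm. We also reprove the source paper's two theorems on EMMUA. Our theorems are numbered to match those of the source paper.

## 2 RELATED WORKS

The optimality of the simplex has been studied at length in connection with neural collapse (Papyan et al., 2020). Lu & Steinerberger (2022) prove it for one direction of the CLIP loss, and Sreenivasan et al. (2023) for the symmetric loss. Koromilas et al. (2024) treat a wider family, which includes EMMUA with $\lambda = 1/\tau$. The margin statement also has a precedent in classification: see Zhou et al. (2022, Proposition 2.3 and Theorem 3.4) for the minimum and average margins, and Jiang et al. (2024) for the minimum margin.

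Our tools have precedents too. Fang et al. (2021) linearize cross-entropy with a weighted Jensen inequality, an instance of the Gibbs variational principle. They and Zhu et al. (2021) bound the linearized loss by applying $2\langle a,b\rangle \le \|a\|^2+\|b\|^2$ to suitably scaled and centered vectors. Our identity is this step with the remainders kept.

Closest to our identity is the work of Lee et al. (2025), whose Theorem 5.2 contains the inequality $S \ge 0$ below. Their argument discards the variance of $x_i-y_i$ and the squared norm of the mean of $x_i+y_i$. Both also vanish when the modalities collapse to antipodal points, so alignment requires a further step. The squares we use vanish only when the embedding is aligned and centered.

## 3 THEORY

### 3.1 Preliminaries

An *embedding* consists of two lists $\mathcal{X}=(x_1,\dots,x_N)$ and $\mathcal{Y}=(y_1,\dots,y_N)$ of unit vectors in $\mathbb{R}^d$, with $N\ge2$. We write $\mu_x,\mu_y$ for their means, $g=\mu_x-\mu_y$ for the modality gap, and

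$$\gamma=\frac{N}{N-1}.$$

**Definition 3.1.** An **optimally robust embedding** (ORE) is an embedding that maximizes the average margin

$$R(\mathcal{X},\mathcal{Y})=\frac1N\sum_{i}\Big(\langle x_i,y_i\rangle-\max_{j\ne i}\langle x_i,y_j\rangle\Big). \tag{1}$$

At temperature $0<\tau<\infty$, the CLIP loss is $\mathcal{L}_{CLIP}=\ell(\mathcal{X},\mathcal{Y})+\ell(\mathcal{Y},\mathcal{X})$, where

$$\ell(\mathcal{X},\mathcal{Y})=\sum_i\log\Big(1+\sum_{j\ne i}e^{-\langle x_i,\,y_i-y_j\rangle/\tau}\Big). \tag{2}$$

An embedding is an *aligned simplex* if $x_i=y_i$ for all $i$ and $\langle y_i,y_j\rangle=1-\gamma=-\frac1{N-1}$ for all $i\ne j$. One exists whenever $N\le d+1$: the unit vectors $\sqrt\gamma\,(e_i-\frac1N\mathbf{1})\in\mathbb{R}^N$ have these inner products and span $N-1$ dimensions.

### 3.2 Known Proofs

The shortest earlier route to $R\le\gamma$ that we know is a folklore centroid argument, which for triangles amounts to bounding altitudes by medians:

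$$\frac R\gamma\le\frac1N\sum_i\langle x_i,y_i-\mu_y\rangle\le\frac1N\sum_i\|y_i-\mu_y\|\le\Big(\frac1N\sum_i\|y_i-\mu_y\|^2\Big)^{1/2}\le1. \tag{3}$$

Uniqueness is obtained by tracing equality back through the chain. For the CLIP loss, Lu & Steinerberger (2022) apply Jensen's inequality twice, bound a bilinear form through the spectrum of a Kronecker product, and combine the resulting equality conditions. We use neither argument.

### 3.3 The Margin and the CLIP Loss Have the Same Optimum

At an aligned simplex, every query prefers its own item to each other item by exactly $\gamma$. We measure all embeddings against this value.

**Definition 3.2.** The **shortfalls** of an embedding and their total are

$$s_{ij}=\gamma-\langle x_i,y_i-y_j\rangle\quad(j\ne i),\qquad S=\sum_i\sum_{j\ne i}s_{ij}. \tag{4}$$

We call $(s_{ij})_{j\ne i}$ the $i$-th *row*.

An individual shortfall can be negative. Their total cannot, since expanding a square (Lemma A.1) gives

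$$\frac2N\,S=\sum_i\|x_i-y_i+\mu_y\|^2+N\|\mu_y\|^2. \tag{5}$$

The margin penalizes a row through its maximum, and the CLIP loss through a soft maximum. Each penalty is at least a positive multiple of the row sum, which leads to the main theorem.

**Theorem 3.3.** *Let $2\le N\le d+1$ and $0<\tau<\infty$. The OREs are exactly the aligned simplices, and their average margin is $\gamma$. The minimizers of $\mathcal{L}_{CLIP}$ are also exactly the aligned simplices.*

The complete proof is in Section A.1.

### 3.4 EMMUA Shares This Optimum

Applying the same lemma to a modality paired with itself handles the loss of Yin et al. (2026), in the form studied by the source paper.

**Definition 3.4.** For $\lambda>0$ and $0<\tau<\infty$, the **EMMUA loss** is

$$\mathcal{L}_{EMMUA}=\frac\lambda N\sum_i\|x_i-y_i\|^2+\frac{U(\mathcal{X})+U(\mathcal{Y})}{2N},\qquad U(\mathcal{Y})=\sum_i\log\sum_{j\ne i}e^{-\|y_i-y_j\|^2/\tau}. \tag{6}$$

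**Theorem 3.5.** *Let $2\le N\le d+1$. The minimizers of $\mathcal{L}_{EMMUA}$ are exactly the aligned simplices, and hence exactly the OREs. They are unique up to rotation and permutation.*

*Proof.* Let $s_{ij}$ and $S$ refer to the embedding $(\mathcal{Y},\mathcal{Y})$, so that $\|y_i-y_j\|^2=2(\gamma-s_{ij})$. With $U^*=N\log(N-1)-2N\gamma/\tau$, concavity of the logarithm gives

$$U(\mathcal{Y})-U^*=\sum_i\log\Big(\frac1{N-1}\sum_{j\ne i}e^{2s_{ij}/\tau}\Big)\ge\frac{2S}{\tau(N-1)}\ge0.$$

Equality throughout requires constant rows and $S=0$, so that $(\mathcal{Y},\mathcal{Y})$ is an aligned simplex by Lemma A.1. The same holds for $\mathcal{X}$. The first term of (6) is nonnegative and vanishes only when $\mathcal{X}=\mathcal{Y}$. Thus $\mathcal{L}_{EMMUA}\ge U^*/N$, with equality exactly at aligned simplices.

Any two of these have the same Gram matrix, so they differ by an orthogonal map. If its determinant is $-1$, compose it with the reflection in $(y_1-y_2)^\perp$, which swaps $y_1,y_2$ and fixes the other vertices. □

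### 3.5 EMMUA Shrinks the Gap from Any Initialization

The source paper argues that gradient descent on (6) shrinks the gap under each of three conditions: narrow cones, an orthogonal gap, or double stochasticity. None of them is needed. As in its analysis (equation 58 there), a step is an ordinary gradient step on the vectors, without projection to the sphere.

**Theorem 3.6.** *For any $N\ge2$, any $d$ and any vectors $x_i,y_i$, a gradient descent step of size $\eta$ on $\mathcal{L}_{EMMUA}$ replaces $g$ by $(1-4\eta\lambda/N)\,g$. In particular, the gap tends to zero geometrically when $0<\eta<N/(2\lambda)$.*

The reason is that $U$ is unchanged when a whole modality is translated, so its gradient cannot move the mean of that modality (proof in Section A.2).

## 4 COMPARISON OF PROOFS

Table 1 lists the steps of each argument for Theorem 3.3.

| Proof | Covers | Reduction | Bound | Uniqueness |
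|---|---|---|---|---|
| Source paper | Margin | Max ≥ mean | Pair-sum identity, Cauchy–Schwarz, one estimate per modality | Not treated |
| Centroid argument (3) | Margin | Max ≥ mean | Cauchy–Schwarz, mean ≤ quadratic mean, variance ≤ 1 | Traced through the chain |
| Lu & Steinerberger | CLIP | Jensen twice | Kronecker spectrum, Cauchy–Schwarz | Eigenvector, Cauchy–Schwarz and Jensen conditions, then a packing bound |
| Section A.1 | Both | Max ≥ mean for the margin, Jensen once for CLIP | Identity (5) | Read from (5), once for both |

Table 1: One identity supplies the bound and the equality case for both objectives.

Two choices account for the saving. Measuring from the simplex makes the right Jensen weights appear in the loss itself, so there is no second application of Jensen and no free constant to tune. Keeping (5) as an identity gives alignment and centering directly from $S=0$.

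## 5 LIMITATIONS AND EXTENSIONS

The optimal configuration was known, and our contribution is the economy of the proof. For the bare inequality $R\le\gamma$, the gain over (3) is small. Most of the gain concerns the full theorem, with uniqueness and the CLIP loss.

Identity (5) holds in every dimension, but for $N>d+1$ there is no simplex and the argument does not identify the optimum. In Theorem 3.5 the condition $\lambda>0$ is necessary, since at $\lambda=0$ the modalities can be rotated independently.

Theorem 3.6 does not extend to gradient descent constrained to the sphere. If $x_i=v$ and $y_i=-v$ for all $i$, every gradient is radial. This configuration is therefore stationary on the sphere with $\|g\|=2$, although it has narrow cones and an orthogonal gap. We also do not reprove the results on the dynamics of CLIP (Zhang et al., 2024; Chowers et al., 2026) that the source paper cites for contrast.

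## 6 DISCUSSION

The three objectives agree because each is controlled by a total shortfall. The margin and the CLIP loss use the shortfalls between the modalities, and EMMUA uses those within each modality. In every case a zero total centers the points, and the preference for constant rows makes them equidistant.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been machine-checked.

## A THEOREM PROOFS

### A.1 Proof of Theorem 3.3

**Lemma A.1.** *Every embedding satisfies (5), so $S\ge0$. If $S=0$ and each row is constant, the embedding is an aligned simplex.*

*Proof.* Row $i$ sums to $N(1-\langle x_i,y_i-\mu_y\rangle)$. Since $\sum_i\|y_i-\mu_y\|^2=N-N\|\mu_y\|^2$,

$$\sum_i\|x_i-(y_i-\mu_y)\|^2+N\|\mu_y\|^2=2N-2\sum_i\langle x_i,y_i-\mu_y\rangle=\frac2N\,S.$$

If $S=0$, then $\mu_y=0$ and $x_i=y_i$, so each row sums to zero. A constant row is then zero, which says that $\langle y_i,y_j\rangle=1-\gamma$. □

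*Proof of Theorem 3.3.* A maximum is at least a mean, so

$$N(\gamma-R)=\sum_i\max_{j\ne i}s_{ij}\ \ge\ \frac{S}{N-1}\ \ge\ 0. \tag{7}$$

Put $Z=1+(N-1)e^{-\gamma/\tau}$ and $p=e^{-\gamma/\tau}/Z$. The positive weights $\frac1Z,p,\dots,p$ sum to one, so concavity of the logarithm gives

$$\ell(\mathcal{X},\mathcal{Y})-N\log Z=\sum_i\log\Big(\frac1Z+p\sum_{j\ne i}e^{s_{ij}/\tau}\Big)\ \ge\ \frac p\tau\,S\ \ge\ 0. \tag{8}$$

At an aligned simplex all shortfalls vanish, so both left sides are zero. Conversely, if either left side is zero, then $S=0$ and the first inequality of that line is tight. Tightness makes each row constant (in (8), by strict concavity), so Lemma A.1 gives an aligned simplex. Exchanging $\mathcal{X}$ and $\mathcal{Y}$ shows that $\ell(\mathcal{Y},\mathcal{X})$ has the same minimizers, and therefore so does $\mathcal{L}_{CLIP}$. □

### A.2 Proof of Theorem 3.6

*Proof.* The function $U$ is smooth on $(\mathbb{R}^d)^N$ and satisfies $U(x_1+v,\dots,x_N+v)=U(\mathcal{X})$. Differentiating at $v=0$ gives $\sum_i\nabla_{x_i}U(\mathcal{X})=0$, and likewise for $\mathcal{Y}$. Only the first term of (6) therefore contributes to the mean gradients:

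$$\frac1N\sum_i\nabla_{x_i}\mathcal{L}_{EMMUA}=\frac{2\lambda}N\,g=-\frac1N\sum_i\nabla_{y_i}\mathcal{L}_{EMMUA}.$$

A step moves $\mu_x$ by $-2\eta\lambda g/N$ and $\mu_y$ by $2\eta\lambda g/N$. The new gap is $(1-4\eta\lambda/N)\,g$, and this factor has absolute value less than one when $0<\eta<N/(2\lambda)$. □
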